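\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,array,enumitem}
\usepackage[hidelinks]{hyperref}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Rigidity of Random Ordered Transport Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

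\begin{document}
\maketitle

\begin{abstract}
Wasserstein distance does not reveal which movements of mass an order allows. We ask the converse question: how much of the geometry can be recovered from the order alone? Let $\R^d$ be ordered by a closed convex pointed cone with nonempty interior. For $d\ge2$ we prove that every bijection of $\calP_p(\R^d)$ preserving the stochastic order in both directions is the push-forward by an order automorphism of $\R^d$. No continuity, measurability, or linearity is assumed. The statement fails on the line, where probability distortions are additional symmetries. We then treat the spaces of random laws that underlie the conditional random ordered transport spaces of Luo and Yang. For $d\ge2$, each of their order isomorphisms is a change of sample point followed by a random push-forward. These maps are all bi-Lipschitz exactly when the cone has no ray as a direct factor. In that case the almost-sure order determines the cone up to linear isomorphism, and it determines the ambient metric and all soft and hard ordered transport costs up to bi-Lipschitz equivalence. For the light cone, our results extend the Alexandrov--Zeeman theorem from points to probability measures.
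\end{abstract}

\noindent\textbf{Keywords:} Stochastic order, order isomorphisms, optimal transport, Wasserstein rigidity, random probability measures, probability distortion.

\section{Introduction}
\label{sec:intro}

An order can encode much more than comparisons. The causal order of Minkowski space determines its affine structure and its metric up to scale \cite{alexandrov,zeeman}. The pointwise order on continuous functions determines the underlying compact space \cite{kaplansky}, and the pointwise order on convex functions singles out the Legendre transform \cite{artstein-milman}. This paper proves a theorem of the same kind for the multivariate stochastic order.

The question comes from the conditional random ordered transport spaces (CROTS) of Luo and Yang \cite{luo-yang}. Such a space consists of random probability measures and carries two structures that are introduced separately. A Wasserstein metric governs convergence, and an almost-sure stochastic order decides which transitions are admissible. Luo and Yang motivate keeping both by exhibiting arbitrarily close laws with no ordered coupling. The converse does not seem to have been considered. Suppose that we forget the metric, the mixtures, the points, and the sample space, and retain only the list of admissible pairs. \emph{What can be recovered?}

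For cone orders, the answer is as follows.
\begin{quote}
\emph{In dimension at least two, admissibility determines the points, the probabilities that a law assigns to them, and the events of the sample space. It also determines distance, up to bi-Lipschitz equivalence, exactly when the cone has no one-dimensional factor.}
\end{quote}

\paragraph{Rigidity at a glance.}
An \emph{order isomorphism} is a bijection $\Phi$ such that $\mu\preceq\nu$ if and only if $\Phi\mu\preceq\Phi\nu$. A structure is determined by the order when every such map preserves it. We show that for $d\ge2$ every order isomorphism between spaces of random laws on $\R^d$ has the form
\[
\boxed{(\Phi\mu)_\omega=(\phi_\omega)_\#\,\mu_{\tau(\omega)},}
\]
where $\tau$ is an isomorphism of sample spaces preserving null sets and each $\phi_\omega$ is an order isomorphism of the base spaces. If the cone has no ray factor, then $\phi_\omega$ is affine and $\Phi$ is bi-Lipschitz.

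\paragraph{Guiding example.}
Given a law, toss a fair coin and return either one sample or the maximum of two independent samples. On the line this replaces the distribution function $F$ by $(F+F^2)/2$. The resulting map is an order automorphism of $\calP_p(\R)$ that fixes every Dirac mass and changes the weights of every two-point law. So on the line the order does not determine probabilities. In the plane, with the coordinatewise order and maximum, the same recipe still preserves order, but it is no longer onto. A preimage of $\frac12(\delta_{(1,0)}+\delta_{(0,1)})$ would charge both points, and its image would then charge $(1,1)$. Our theorem says that for $d\ge2$ every attempt to reweight probabilities fails, for every cone.

\paragraph{How to read the paper.}
Table~\ref{tab:map} lists the structures in the order in which they are recovered. The central argument is in Section~\ref{sec:deterministic}. A reader interested only in nonrandom laws can take the sample space to be a single point and stop at the end of that section. One measure-theoretic argument is deferred to the appendix.

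\begin{table}[t]
\centering
\caption{What the order determines, and how.}
\label{tab:map}
\small
\begin{tabular}{L{0.19\linewidth}L{0.36\linewidth}L{0.15\linewidth}L{0.17\linewidth}}
\toprule
Structure & Recovered from & Hypothesis & Result\\
\midrule
Topology & monotone upper and lower bounds & $d\ge1$ & Theorem~\ref{thm:topology}\\
Points & moves that use all available mass & $d\ge1$ & Theorem~\ref{thm:recognition}\\
Probabilities & two incomparable points & $d\ge2$ & Theorem~\ref{thm:deterministic}\\
Events and fibers & product decompositions & $d\ge1$ & Theorem~\ref{thm:random}\\
Metric and costs & affine maps of the fibers & no ray factor & Theorem~\ref{thm:metric}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contribution.}
We first characterize Dirac masses, and laws carried by two comparable points, purely in terms of the stochastic order. Lattice operations are unavailable when $d\ge2$, and the characterization uses exactly their failure. It leads to the classification of the order isomorphisms of $\calP_p(\R^d)$ for all proper cones.

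We next pass to random laws. We prove that the only product decompositions of the almost-sure order are those given by events, and we deduce that every order isomorphism acts fiber by fiber.

Finally, we give a necessary and sufficient condition on the cone for the order to determine the metric. Under this condition one constant controls the distortion of every soft ordered cost and of the hard cost. The order then also determines the exponent $p$, and the outer exponent $q$ unless the sample space is essentially finite.

\section{Background and Positioning}
\label{sec:background}

Order isomorphisms of vector spaces are well understood. The theorems of Alexandrov and Zeeman were extended by Noll and Sch\"affer \cite{noll-schaffer}, by Artstein-Avidan and Slomka \cite{artstein-slomka}, and by Lemmens, van Gaans, and van Imhoff \cite{lemmens}. These works follow extreme half-lines of the ordering cone. They do not apply to the stochastic order, because probability measures do not form an upper set among signed measures and the cone generated by the differences $\nu-\mu$, $\mu\preceq\nu$, has no extreme rays. We use their conclusion for the base space, after the base space has been recovered. Our notion of a step is a substitute for their extreme segments.

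A parallel literature classifies isometries of Wasserstein spaces \cite{kloeckner,geher}; see \cite{lenze,balogh,twopoint,metricconvex} for recent progress. From it we borrow the general plan of recognizing Dirac masses first and two-point laws second. Its recognition criteria are metric, whereas our maps preserve only a binary relation. On the line, Chambers, Liu, and Wang \cite{chambers} characterize compositions of utility transforms and probability distortions by commutation properties. The same transforms appear in our case $d=1$, which we include for contrast and do not claim as new. The stochastic order on general ordered spaces is developed in \cite{strassen,kko,hiai,fritz}, and on spacetimes in \cite{eckstein}. We know of no earlier classification of its isomorphisms for any proper cone in dimension $d\ge2$.

Several ingredients have classical models. Describing norm convergence by order-convergent subsequences, and reading a Boolean algebra from product decompositions, are devices of lattice theory \cite{birkhoff}. Lemma~\ref{lem:sharing} extends the standard example showing that the multivariate stochastic order is not a lattice \cite{kko,muller-scarsini}. That distortions of multivariate distribution functions require convexity-type conditions is familiar from copula theory \cite{morillas}. Table~\ref{tab:boundary} summarizes the comparison.

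\begin{table}[t]
\centering
\caption{Relation to the closest earlier work.}
\label{tab:boundary}
\small
\begin{tabular}{L{0.26\linewidth}L{0.31\linewidth}L{0.33\linewidth}}
\toprule
Line of work & Setting & Present paper\\
\midrule
Cone rigidity \cite{alexandrov,artstein-slomka,lemmens} & order isomorphisms of vectors & laws and random laws\\
Wasserstein rigidity \cite{kloeckner,geher,lenze} & maps assumed isometric & continuity and Lipschitz bounds are conclusions\\
Distortions \cite{chambers} & real line, commutation axioms & all dimensions, order isomorphisms\\
CROTS \cite{luo-yang} & metric and order as separate data & metric recovered from order\\
\bottomrule
\end{tabular}
\end{table}

\begin{assumption}[Standing assumptions]
\label{ass:standing}
The cone $K\subset\R^d$, $d\ge1$, is \emph{proper}: it is closed and convex, has nonempty interior, and satisfies $K\cap(-K)=\{0\}$. We write $x\preceq y$ when $y-x\in K$. The exponents $p,q$ lie in $[1,\infty)$, and $(\Omega,\Prob)$ is a standard Borel probability space. Primed symbols refer to a second set of data satisfying the same conditions.
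\end{assumption}

Write $\calP=\calP_p(\R^d)$. For laws, $\mu\preceq\nu$ means that some coupling is concentrated on $\{x\preceq y\}$. The random lift $\calS=L^q(\Omega;\calP)$ consists of the Borel maps $\omega\mapsto\mu_\omega$ with $W_p(\mu_\omega,\delta_0)\in L^q(\Prob)$, modulo null sets, with the almost-sure order. For a cone order, the costs of \cite{luo-yang} and their $L^q$ norms are
\[
W_{p,\lambda}(\mu,\nu)^p=\inf_{\pi\in\Pi(\mu,\nu)}\int\big(|y-x|^p+\lambda\dist(y-x,K)^p\big)\dd\pi,
\qquad
\bW_\lambda(\mu,\nu)=\big\|W_{p,\lambda}(\mu_\omega,\nu_\omega)\big\|_{L^q(\Prob)}.
\]
Here $\lambda\in[0,\infty]$ and $\infty\cdot0=0$. Finite $\lambda$ gives the soft cost, $\lambda=\infty$ gives the hard cost, and $\bW=\bW_0$ is the ambient metric.

In any partially ordered set, $[x,y]$ denotes the order interval and $\prec$ the strict order. Fix $u\in K$ such that the closed unit ball about $u$ lies in $K$, and fix a basis $\ell_1,\dots,\ell_d$ of linear functionals that are nonnegative on $K$. These choices give a constant $c_K$ with
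\begin{equation}
\label{eq:cone}
-|v|u\preceq v\preceq|v|u,
\qquad\qquad
x\preceq w\preceq y\ \Longrightarrow\ |w|\le c_K\max(|x|,|y|).
\end{equation}
The function $\arctan\sum_i\ell_i$ is bounded and strictly increasing. Hence an ordered coupling that is not concentrated on the diagonal has distinct marginals. A vector $e\in K\setminus\{0\}$ is \emph{extreme} if $[0,e]$ is the line segment from $0$ to $e$. Every nonzero vector of $K$ is a finite sum of extreme vectors. The cone has a \emph{ray factor} if $K=\R_+e+K_0$, where $K_0$ is a cone in a linear hyperplane not containing $e$.

We use four known results.
\begin{enumerate}[label=(K\arabic*),leftmargin=3em]
\item\label{k:strassen} Finite measures of equal mass satisfy $\mu\preceq\nu$ if and only if $\mu(U)\le\nu(U)$ for every Borel upper set $U$. This relation is a partial order and is closed under weak convergence \cite{strassen,kko}. Note that the Borel upper sets form a $\pi$-system generating the Borel sets.
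\item\label{k:select} Let $Y$ be Polish and $B\subset\Omega\times Y$ Borel. The projection of $B$ to $\Omega$ is measurable for the completion of $\Prob$, and there is a Borel map $g$ with $(\omega,g(\omega))\in B$ for almost every $\omega$ in that projection. Between standard Borel spaces, injective Borel images of Borel sets are Borel, and maps with Borel graph are Borel \cite[18.1, 21.10, 15.2, 14.12]{kechris}.
\item\label{k:point} Every Boolean isomorphism from the events of $\Omega$ to those of $\Omega'$, both modulo null sets, has the form $A\mapsto\tau^{-1}(A)$. Here $\tau:\Omega'\to\Omega$ is a \emph{nonsingular isomorphism}, that is, a Borel bijection between conull Borel sets that preserves null sets in both directions \cite[15.10]{kechris}.
\item\label{k:affine} If $K$ has no ray factor, or equivalently if each extreme ray lies in the span of the others, then every order isomorphism $(\R^d,K)\to(\R^{d'},K')$ is affine \cite{alexandrov}, \cite[Theorem~1.1]{lemmens}.
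\end{enumerate}
Gluing of couplings and the description of $W_p$-compactness by uniform integrability are used as in \cite{villani}.

\section{Order Intervals and Convergence}
\label{sec:intervals}

This section shows that the order determines the topology in every dimension. We begin with three properties of intervals.

\begin{lemma}[Compactness, localization, and splitting]
\label{lem:interval}
Let $\mu\preceq\nu$ in $\calP$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The interval $[\mu,\nu]$ is compact in $W_p$, and each of its elements $\zeta$ satisfies $W_p(\zeta,\delta_0)\le c_K\big(W_p(\mu,\delta_0)+W_p(\nu,\delta_0)\big)$.
\item If the signed measure $\nu-\mu$ is concentrated on $[x,y]$, then so is $\zeta-\mu$ for every $\zeta\in[\mu,\nu]$.
\item If $C$ is a Borel upper or lower set with $\mu(C)=\nu(C)$, then $\zeta\mapsto(\zeta|_C,\zeta|_{C^c})$ is an order isomorphism of $[\mu,\nu]$ onto $[\mu|_C,\nu|_C]\times[\mu|_{C^c},\nu|_{C^c}]$.
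\end{enumerate}
\end{lemma}

\begin{proof}
For (a), glue ordered couplings to obtain random vectors $X\preceq Z\preceq Y$ with laws $\mu,\zeta,\nu$. By \eqref{eq:cone}, $|Z|\le c_K\max(|X|,|Y|)$. This gives the moment bound and uniform integrability of $p$th moments on the interval, which is also closed.

For (b), we have $0\le(\zeta-\mu)(U)\le(\nu-\mu)(U)$ for every Borel upper set $U$. The complement $U_0$ of $y-K$ is an upper set disjoint from $[x,y]$. Thus $(\zeta-\mu)(U\cap U_0)=0$ for all such $U$, and $\zeta=\mu$ on $U_0$. Reversing the order gives $\zeta=\mu$ off $x+K$.

For (c), all elements of the interval give $C$ the same mass. An ordered coupling of two of them moves no mass out of whichever of $C,C^c$ is an upper set, so it moves none in. It therefore splits into ordered couplings of the restrictions. Conversely, ordered couplings of the restrictions can be added.
\end{proof}

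\begin{definition}[Order convergence]
A sequence $(\mu_k)$ \emph{order-converges} to $\mu$ if $\alpha_k\preceq\mu_k\preceq\beta_k$ for some increasing sequence $(\alpha_k)$ with supremum $\mu$ and some decreasing sequence $(\beta_k)$ with infimum $\mu$.
\end{definition}

\begin{theorem}[The order determines the topology]
\label{thm:topology}
In $\calS$, order convergence implies convergence in $\bW$. Every $\bW$-convergent sequence has a subsequence that order-converges to its limit. Consequently, every order isomorphism $\calS\to\calS'$ is a homeomorphism.
\end{theorem}

Taking $\Omega$ to be a single point gives the same statement for $(\calP,W_p)$. The theorem will let us work with compactly supported laws and conclude by density.

\begin{proof}
Suppose that $(\mu_k)$ order-converges to $\mu$. Off a null set, $(\alpha_{k,\omega})_k$ is an increasing sequence in the compact interval $[\alpha_{1,\omega},\mu_\omega]$. Any two of its limit points dominate each other, so it converges to some $\alpha_\omega\preceq\mu_\omega$. By Lemma~\ref{lem:interval}(a), $\alpha\in\calS$. Since $\alpha$ is an upper bound of $(\alpha_k)$, it equals $\mu$. Likewise $\beta_{k,\omega}\to\mu_\omega$ almost surely. The sequence $(\mu_{k,\omega})_k$ lies in the compact interval $[\alpha_{1,\omega},\beta_{1,\omega}]$, and by closedness its only limit point is $\mu_\omega$. The moment bound and dominated convergence give $\bW(\mu_k,\mu)\to0$.

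Now suppose that $\bW(\mu_k,\mu)\to0$, and pass to a subsequence with $\sum_k\bW(\mu_k,\mu)<\infty$. For each $\omega$, gluing gives a joint law of $(X,X_1,X_2,\dots)$ under which every $(X,X_k)$ is a $W_p$-optimal coupling of $\mu_\omega$ and $\mu_{k,\omega}$. These are Borel conditions, so by \ref{k:select} the joint law can be chosen measurably in $\omega$. Put $R_k=\sum_{j\ge k}|X_j-X|$, and let $\alpha_{k,\omega}$ and $\beta_{k,\omega}$ be the laws of $X-R_ku$ and $X+R_ku$. Minkowski's inequality gives
\[
\bW(\alpha_k,\mu),\ \bW(\beta_k,\mu)\le|u|\sum_{j\ge k}\bW(\mu_j,\mu)\longrightarrow0.
\]
The two sequences are monotone, and $\alpha_k\preceq\mu_k\preceq\beta_k$ by \eqref{eq:cone}. The order of $\calS$ is closed, since convergent sequences have almost surely convergent subsequences. Hence $\sup_k\alpha_k=\mu=\inf_k\beta_k$. The last assertion follows because order isomorphisms preserve order convergence.
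\end{proof}

\section{Rigidity of Ordered Transport}
\label{sec:deterministic}

We now recover points and probabilities. The idea is that different pieces of mass can be moved without interfering with each other, while a Dirac mass can be moved as a whole, leaving nothing else to move. The following definitions express this in an arbitrary partially ordered set.

\begin{definition}[Steps and solitary steps]
Elements $\alpha,\beta\succeq\mu$ are \emph{disjoint over $\mu$} if $[\mu,\alpha]\cap[\mu,\beta]=\{\mu\}$. Disjointness under an element is defined by reversing the order. A pair $\mu\prec\nu$ is a \emph{step} if no two elements of $[\mu,\nu]\setminus\{\mu\}$ are disjoint over $\mu$, and no two elements of $[\mu,\nu]\setminus\{\nu\}$ are disjoint under $\nu$.

Elements $\alpha,\beta\in[\mu,\xi]$ are \emph{orthogonal in $[\mu,\xi]$} if they are disjoint over $\mu$ and every $\alpha'\in[\mu,\alpha]$ and $\beta'\in[\mu,\beta]$ have a least upper bound within $[\mu,\xi]$. A step $(\mu,\nu)$ in a lower set $\calL$ is \emph{solitary in $\calL$} if there are no $\xi\in\calL$ and $\beta\ne\mu$ such that $\nu$ and $\beta$ are orthogonal in $[\mu,\xi]$.
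\end{definition}

The basic example of orthogonality is the pair $(\text{top},\text{bottom})$ and $(\text{bottom},\text{top})$ in a product of two intervals.

\begin{lemma}[Structure of steps]
\label{lem:step}
If $(\mu,\nu)$ is a step in $\calP$, then $\nu-\mu=t(\delta_y-\delta_x)$ with $t>0$ and $y-x$ extreme, and $\mu$ gives no mass to $[x,y]\setminus\{x,y\}$. For every extreme vector $e$, the pair $(\delta_x,\delta_{x+e})$ is a step.
\end{lemma}

\begin{proof}
Let $\pi$ be an ordered coupling of $\mu$ and $\nu$, and let $\pi^\circ\ne0$ be its off-diagonal part. Suppose that the support of the first marginal of $\pi^\circ$ contains distinct points $x_1,x_2$. Choose $r>0$ so small that the intervals $I_i=[x_i-2ru,x_i+2ru]$ are disjoint. Define
\[
g_i(x,y)=x+\min\{1,r/|y-x|\}\,(y-x)\qquad\text{if }|x-x_i|<r\text{ and }x\ne y,
\]
and $g_i(x,y)=x$ otherwise. Then $\alpha_i=(g_i)_\#\pi$ lies in $[\mu,\nu]\setminus\{\mu\}$, and $\alpha_i-\mu$ is concentrated on $I_i$. By Lemma~\ref{lem:interval}(b), $\alpha_1$ and $\alpha_2$ are disjoint over $\mu$, a contradiction. The same argument with the order reversed applies to the second marginal. Thus $\pi^\circ=t\delta_{(x,y)}$, which gives $\nu-\mu=t(\delta_y-\delta_x)$ and $\mu(\{x\})\ge t$.

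If $y-x$ is not extreme, there are nonparallel extreme vectors $e,f\preceq y-x$. The laws $\mu+t(\delta_{x+e}-\delta_x)$ and $\mu+t(\delta_{x+f}-\delta_x)$ lie in $[\mu,\nu]$. They are disjoint over $\mu$ by Lemma~\ref{lem:interval}(b), because a signed measure of total mass zero concentrated on $\{x\}$ vanishes. Hence $y-x$ is extreme.

If $\mu$ charges the open segment, choose a measure $\mu_0\le\mu$ of mass $m\in(0,t]$ concentrated on $[w,w']$, where $x\prec w\preceq w'\prec y$. By \ref{k:strassen}, the laws $\mu-\mu_0+m\delta_y$ and $\mu+t(\delta_{(x+w)/2}-\delta_x)$ lie in $[\mu,\nu]\setminus\{\mu\}$. They are again disjoint over $\mu$, a contradiction.

Finally, $[\delta_x,\delta_{x+e}]$ consists of the laws on a segment. Each of them other than $\delta_x$ dominates $(1-s)\delta_x+s\delta_{x+se}$ for all small $s>0$, so no two of these are disjoint over $\delta_x$. The argument at the upper end is symmetric.
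\end{proof}

For the next lemma, fix $x$ and put $K_x=(x+K)\setminus\{x\}$. For a law $a$ on $K_x$, write
\[
a^{[s]}=(1-s)\delta_x+sa.
\]
Every law strictly above $\delta_x$ has this form, for a unique $a$ and a unique $s\in(0,1]$.

\begin{lemma}[Two moves from one atom]
\label{lem:sharing}
Let $a,b,c\in\calP$ be laws on $K_x$ with $a,b\preceq c$, and let $0<s\le\frac12$. Put $\zeta_1=\big(\frac{a+b}2\big)^{[2s]}$ and $\zeta_2=c^{[s]}$. Then
\[
a^{[s]},b^{[s]}\ \preceq\ \zeta_1,\zeta_2\ \preceq\ c^{[2s]}.
\]
If $a^{[s]}$ and $b^{[s]}$ are disjoint over $\delta_x$, then no law $\zeta$ satisfies $a^{[s]},b^{[s]}\preceq\zeta\preceq\zeta_1,\zeta_2$.
\end{lemma}

The law $\zeta_1$ performs the two moves with different portions of the atom, and $\zeta_2$ covers both with the same portion. The lemma says that these two upper bounds have no common refinement.

\begin{proof}
The displayed inequalities follow from $\delta_x\preceq a,b\preceq c$. Suppose that $\zeta$ exists. Glue ordered couplings to obtain random vectors $A,B\preceq Z\preceq Y$ with laws $a^{[s]},b^{[s]},\zeta,\zeta_1$. Adjoin a label $J\in\{0,1,2\}$ with probabilities $1-2s,s,s$, such that the conditional laws of $Y$ given $J$ are $\delta_x,a,b$.

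Since $K_x$ is an upper set, $\Pr(Z\ne x)\le\zeta_2(K_x)=s$. The events $\{A\ne x\}$ and $\{B\ne x\}$ have probability $s$ and are contained in $\{Z\ne x\}$. So these three events coincide almost surely, and they are contained in $\{J\ne0\}$. By symmetry, assume that they meet $\{J=1\}$ with positive probability. Let $\tilde B,\tilde Y$ equal $B,Y$ on $\{J=1\}$ and equal $x$ elsewhere. Then $x\preceq\tilde B\preceq B$ and $\tilde B\preceq\tilde Y$, and $\tilde Y$ has law $a^{[s]}$. The law of $\tilde B$ is therefore strictly above $\delta_x$ and below both $a^{[s]}$ and $b^{[s]}$. This contradicts disjointness.
\end{proof}

\begin{theorem}[Recognition of one-point and two-point laws]
\label{thm:recognition}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item A law $\mu$ is the lower end of a step that is solitary in $\calP$ if and only if $\mu$ is a Dirac mass.
\item Fix $z\in\R^d$. A law $\mu$ is the lower end of a step that is solitary in $\{\zeta\in\calP:\zeta\preceq\delta_z\}$ if and only if $\mu=t\delta_x+(1-t)\delta_z$ for some $x\prec z$ and $t\in(0,1]$.
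\end{enumerate}
\end{theorem}

In both parts, all the mass that is free to move sits at one point. In (b), mass at the ceiling $z$ cannot move, which is why the same criterion detects two-point laws.

\begin{proof}
\emph{Sufficiency.} We show that $(\delta_x,\delta_{x+e})$ is solitary in $\calP$ for every extreme $e$. Suppose that $a=\delta_{x+e}$ and $\beta=b^{[m]}$, $m>0$, are orthogonal in $[\delta_x,\xi]$. Take an ordered coupling $(B,Y)$ of $\beta$ and $\xi$, and let $c$ be the law of $Y$ given $B\ne x$. Then $b\preceq c$. Since $\xi$ is concentrated on $x+e+K$, we also have $a\preceq c$ and $c^{[m]}\preceq\xi$. Put $s=m/2$. By orthogonality, $a^{[s]}$ and $b^{[s]}$ are disjoint over $\delta_x$ and have a least upper bound in $[\delta_x,\xi]$. This interval contains $\zeta_1$ and $\zeta_2$, which contradicts Lemma~\ref{lem:sharing}.

For (b), let $\mu=t\delta_x+(1-t)\delta_z$. Every element of $[\mu,\delta_z]$ is concentrated on $[x,z]$ and gives $z$ mass at least $1-t$. By \ref{k:strassen}, the map $\zeta\mapsto t\zeta+(1-t)\delta_z$ is therefore an order isomorphism of $[\delta_x,\delta_z]$ onto $[\mu,\delta_z]$. For an extreme $e\preceq z-x$, it carries $(\delta_x,\delta_{x+e})$ to the required solitary step.

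\emph{Necessity.} Let $\calL$ be the lower set in question and let $(\mu,\nu)$ be a step in $\calL$. Write $\nu-\mu=t(\delta_y-\delta_x)$ as in Lemma~\ref{lem:step}. Then $x$ is an atom of $\mu$, and in case (b) we have $x\prec y\preceq z$. Put $D=\{x\}$ in case (a) and $D=\{x,z\}$ in case (b). We assume that $\mu$ is not concentrated on $D$ and show that the step is not solitary. Because $\mu$ does not charge the open segment from $x$ to $y$, there are two possibilities.

Suppose first that the support of $\mu$ contains a point $w\notin D\cup[x,y]$. One of the closed sets $x+K$ and $y-K$ omits $w$; call it $C$. Move the mass of $\mu$ in a small ball about $w$ by $v\mapsto v+\eps u$ in case (a), and by $v\mapsto v+\eps(z-v)$ in case (b). If the ball and $\eps>0$ are small enough, the ball avoids $C\cup D$ and its image avoids $C$. This produces $\beta\in\calL$ with $\beta\succ\mu$ and $\beta|_C=\mu|_C$. Also $\nu|_{C^c}=\mu|_{C^c}$. The law $\xi=\nu|_C+\beta|_{C^c}$ lies in $\calL$, dominates $\nu$ and $\beta$, and satisfies $\xi(C)=\mu(C)$. By Lemma~\ref{lem:interval}(c), $\nu$ and $\beta$ are orthogonal in $[\mu,\xi]$.

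Otherwise $\mu$ is concentrated on $D\cup\{y\}$ and has an atom at $y\notin D$. In case (a) set $z=y+u$, so that $y\prec z$ in both cases. Choose an extreme $f\preceq z-y$ and put
\[
\beta=\mu+\mu(\{y\})(\delta_{y+f}-\delta_y),\qquad\xi=\delta_z.
\]
Since $[x,y]\cap[y,y+f]=\{y\}$, Lemma~\ref{lem:interval}(b) shows that $\nu$ and $\beta$ are disjoint over $\mu$. It also shows that any $\alpha'\in[\mu,\nu]$ and $\beta'\in[\mu,\beta]$ are concentrated on the polygonal path $\Gamma$ through $x,y,y+f,z$. This path is order isomorphic to $[0,1]$. So among laws on $\Gamma$, the laws $\alpha'$ and $\beta'$ have a least upper bound $\gamma$, given by the maximum of their quantile functions.

It remains to compare $\gamma$ with upper bounds off $\Gamma$. For $v\in x+K$, let $r(v)$ be the greatest point of $\Gamma$ below $v$. The map $r$ is increasing, fixes $\Gamma$, and satisfies $r(v)\preceq v$. It is Borel because $\{r\succeq w\}=w+K$ for $w\in\Gamma$. If $\zeta\succeq\alpha',\beta'$, then $r_\#\zeta\succeq\alpha',\beta'$, and hence $\gamma\preceq r_\#\zeta\preceq\zeta$. Thus $\nu$ and $\beta$ are orthogonal in $[\mu,\xi]$ in this case too.
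\end{proof}

Write $F_\mu(x)=\mu(x-K)$ for the distribution function associated with the cone.

\begin{theorem}[Rigidity of the stochastic order]
\label{thm:deterministic}
Let $\Phi:\calP\to\calP'$ be an order isomorphism. Then $d=d'$, and $\Phi\delta_x=\delta_{\phi(x)}$ for an order isomorphism $\phi:(\R^d,K)\to(\R^d,K')$, which is a homeomorphism.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $d\ge2$, then $\Phi\mu=\phi_\#\mu$ for every $\mu\in\calP$.
\item If $d=1$, there is an increasing bijection $\psi$ of $[0,1]$ such that $F_{\Phi\mu}\circ\phi=\psi\circ F_\mu$ for every $\mu\in\calP$.
\end{enumerate}
\end{theorem}

Part (a) is a complete classification. A homeomorphic order isomorphism $\phi$ occurs in it exactly when the ratio of $1+|\phi(x)|^{p'}$ to $1+|x|^p$ is bounded away from $0$ and $\infty$. This condition is clearly sufficient. If the ratio exceeds $4^n$ at points $x_n$, then weights proportional to $2^{-n}/(1+|x_n|^p)$ give a law in $\calP$ whose image is not in $\calP'$. The same argument applies to $\phi^{-1}$.

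\begin{proof}
By Theorem~\ref{thm:recognition}(a), $\Phi$ maps the Dirac masses onto the Dirac masses. This defines $\phi$, which is a homeomorphism by Theorem~\ref{thm:topology}. Invariance of domain gives $d=d'$. By \eqref{eq:cone}, a law has compact support exactly when it lies between two Dirac masses. Hence $\Psi=(\phi^{-1})_\#\circ\Phi$ is an order automorphism of the compactly supported laws that fixes every Dirac mass.

\emph{Step 1: $\Psi$ is a distortion.} For $x\prec z$ and $t\in[0,1]$, let $\kappa_{x,z}(t)=t\delta_x+(1-t)\delta_z$. By Theorem~\ref{thm:recognition}(b), $\Psi$ permutes the laws of this form with a given $z$. When $t>0$, the point $x$ is the greatest point whose Dirac mass lies below $\kappa_{x,z}(t)$, so $x$ is preserved as well. As $\kappa_{x,z}$ is strictly decreasing in $t$, there is an increasing bijection $\psi_{x,z}$ of $[0,1]$ with $\Psi\kappa_{x,z}(t)=\kappa_{x,z}(\psi_{x,z}(t))$.

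Let $\mu\preceq\delta_z$ have compact support. Then $\mu\preceq\kappa_{x,z}(t)$ if and only if $F_\mu(x)\ge t$. One direction follows by testing the lower set $x-K$. For the other, send mass $t$ from $x-K$ to $x$ and the rest to $z$. Applying this equivalence to $\mu$ and to $\Psi\mu$ yields
\begin{equation}
\label{eq:distortion}
F_{\Psi\mu}(x)=\psi_{x,z}(F_\mu(x)).
\end{equation}
If $x_0\preceq x\prec z_0\preceq z$, then \eqref{eq:distortion} with $\mu=\kappa_{x_0,z_0}(t)$ gives $\psi_{x_0,z_0}=\psi_{x,z}$. Thus $\psi_{x,z}$ is unchanged when $x$ is lowered or $z$ is raised. Finite sets have upper and lower bounds, so all these functions equal a single $\psi$. Therefore $F_{\Psi\mu}=\psi\circ F_\mu$ for every compactly supported $\mu$.

\emph{Step 2: if $d\ge2$, then $\psi$ is the identity.} Two distinct points $x_1,x_2$ in the kernel of $\sum_i\ell_i$ are incomparable. Choose $y\succeq x_1,x_2$ and $z\succ y$. For $s,t\ge0$ with $s+t\le1$, put
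\[
\mu=s\delta_{x_1}+t\delta_{x_2}+(1-s-t)\delta_z,\qquad U=(x_1+K)\cup(x_2+K).
\]
If $w\notin U$, then $w+\eps u\notin U$ for some $\eps>0$, so $F_{\Psi\mu}(w+\eps u)=\psi(0)=0$. Since $w+\eps u-K$ is a neighborhood of $w$, the law $\Psi\mu$ is concentrated on $U$. Moreover $U\cap(x_i-K)=\{x_i\}$. Hence $\Psi\mu$ gives $x_1$ mass $\psi(s)$ and $x_2$ mass $\psi(t)$, and
\[
\psi(s)+\psi(t)\le F_{\Psi\mu}(y)=\psi(s+t).
\]
The same argument for $\Psi^{-1}$ gives $s+t\le\psi^{-1}(\psi(s)+\psi(t))$. So $\psi$ is additive. Being increasing with $\psi(1)=1$, it is the identity.

\emph{Step 3: conclusion.} For $\theta$ in the interior of the dual cone, Fubini's theorem gives
\[
\int e^{-\theta\cdot x}F_\mu(x)\dd x=\int e^{-\theta\cdot w}\dd\mu(w)\ \int_Ke^{-\theta\cdot v}\dd v,
\]
and the last factor is finite and positive. The Laplace transform of a compactly supported law is entire, so $F_\mu$ determines $\mu$. For $d\ge2$ this proves $\Phi\mu=\phi_\#\mu$ when $\mu$ has compact support.

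For general $\mu$, take compactly supported $\mu_n\to\mu$ in $W_p$. Then $\Phi\mu_n\to\Phi\mu$ by Theorem~\ref{thm:topology}, and $\phi_\#\mu_n\to\phi_\#\mu$ weakly. This proves (a). For $d=1$, the identity of Step~1 passes to the limit at all but countably many points, because $\psi$ is continuous. One-sided continuity of distribution functions then gives (b).
\end{proof}

\begin{corollary}[Laws without moment conditions]
\label{cor:all}
Theorem~\ref{thm:deterministic} also holds when $\calP$ and $\calP'$ are the spaces of all Borel probability measures.
\end{corollary}

\begin{proof}
Moment conditions entered this section only through the topology, so it suffices to prove Theorem~\ref{thm:topology} for nonrandom laws and weak convergence. Intervals are weakly compact by \eqref{eq:cone}, which gives the first half as before. For the second half, realize a weakly convergent sequence by random vectors $X_k\to X$ almost surely, and use $R_k=\sup_{j\ge k}|X_j-X|$.
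\end{proof}

\section{Rigidity of the Random Lift}
\label{sec:random}

An order isomorphism of $\calS$ could in principle mix the randomness of $\omega$ with the randomness inside each law. This section shows that the order keeps the two apart.

\begin{definition}[Splices]
For an event $A$, let $\sigma_A(\mu,\nu)$ equal $\mu$ on $A$ and $\nu$ off $A$. More generally, let $\Theta=(\Theta_1,\Theta_2)$ be an order isomorphism of $\calS$ onto a product of two partially ordered sets. Its \emph{splice} is $\sigma(\mu,\nu)=\Theta^{-1}(\Theta_1\mu,\Theta_2\nu)$.
\end{definition}

Thus $\sigma_A$ is the splice of the decomposition obtained by restricting to $A$ and to its complement.

\begin{proposition}[Product decompositions come from events]
\label{prop:events}
Every splice of $\calS$ equals $\sigma_A$ for an event $A$, which is unique up to null sets.
\end{proposition}

The obstruction to any other decomposition is again Lemma~\ref{lem:sharing}. Two factors acting on the same fiber would have to move the same atom.

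\begin{proof}
Fix $n\ge1$. Let $\bot$ and $\top$ be the constant random laws $\delta_{-nu}$ and $\delta_{nu}$, and put $I_n=[\bot,\top]\subset\calS$. The product structure shows that $\alpha=\sigma(\top,\bot)$ and $\beta=\sigma(\bot,\top)$ are orthogonal in $I_n$, with least upper bound $\top$. It also gives
\begin{equation}
\label{eq:splice}
\sigma(\mu,\nu)=(\mu\wedge\alpha)\vee(\nu\wedge\beta),\qquad\mu,\nu\in I_n,
\end{equation}
where the indicated infima and supremum exist in $I_n$.

For almost every $\omega$, the laws $\alpha_\omega$ and $\beta_\omega$ are disjoint over $\delta_{-nu}$. Otherwise \ref{k:select} selects a common lower bound strictly above $\delta_{-nu}$ on an event of positive probability. Extending it by $\bot$ would contradict the disjointness of $\alpha$ and $\beta$.

Let $E=\{\alpha\ne\bot\}\cap\{\beta\ne\bot\}$. On $E$, use the base point $x=-nu$ to write $\alpha=a^{[m]}$ and $\beta=b^{[m']}$. Put $s=\frac12\min(m,m')$ and $c=\delta_{nu}$. All these objects are measurable in $\omega$. Extend the four laws $a^{[s]},b^{[s]},\zeta_1,\zeta_2$ of Lemma~\ref{lem:sharing} by $\bot$ off $E$, obtaining elements of $I_n$. By orthogonality, the first two have a least upper bound in $I_n$, and it lies below the last two. Lemma~\ref{lem:sharing} forbids this at almost every point of $E$. Hence $E$ is null.

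Put $A=\{\alpha\ne\bot\}$. Then $\sigma_A(\alpha,\beta)\in I_n$ dominates $\alpha$ and $\beta$, so it equals $\top$. Therefore $\alpha=\sigma_A(\top,\bot)$ and $\beta=\sigma_A(\bot,\top)$. Formula \eqref{eq:splice} holds for $\sigma_A$ as well, so $\sigma=\sigma_A$ on $I_n\times I_n$. Evaluation at $(\delta_u,\delta_{-u})$ shows that $A$ is unique and independent of $n$.

The union of the $I_n$ is dense in $\calS$, by projection onto large balls and dominated convergence. Suprema and infima in a product are computed coordinatewise, so splices preserve order convergence. They are thus continuous by Theorem~\ref{thm:topology}, and $\sigma=\sigma_A$ everywhere.
\end{proof}

\begin{theorem}[Order isomorphisms of the random lift]
\label{thm:random}
Let $\Phi:\calS\to\calS'$ be an order isomorphism. There are a nonsingular isomorphism $\tau:\Omega'\to\Omega$ and a jointly Borel family of order isomorphisms $\Phi_\omega:\calP\to\calP'$ such that, for each $\mu\in\calS$,
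\[
(\Phi\mu)_\omega=\Phi_\omega(\mu_{\tau(\omega)})\qquad\text{for }\Prob'\text{-almost every }\omega.
\]
In particular $d=d'$. If $d\ge2$, then $\Phi_\omega=(\phi_\omega)_\#$ for a jointly Borel family of order isomorphisms $\phi_\omega:(\R^d,K)\to(\R^d,K')$.
\end{theorem}

The two levels of randomness behave differently. For $d\ge2$, probabilities inside each law are preserved exactly. For the outer measure $\Prob$, only the null sets are preserved in general, since multiplying $\Prob$ by a density bounded away from $0$ and $\infty$ changes neither $\calS$ nor its order.

\begin{proof}
The map $\Phi$ carries product decompositions to product decompositions. By Proposition~\ref{prop:events}, there is a bijection $A\mapsto A'$ between events modulo null sets such that
\[
\Phi\sigma_A(\mu,\nu)=\sigma_{A'}(\Phi\mu,\Phi\nu).
\]
It preserves intersections because $\sigma_{A\cap B}(\mu,\nu)=\sigma_A(\sigma_B(\mu,\nu),\nu)$, so it is a Boolean isomorphism. Let $\tau$ be given by \ref{k:point}, and use it to identify conull subsets of $\Omega'$ and $\Omega$. After this identification, $\Prob$ and $\Prob'$ have the same null sets and $\Phi$ commutes with every $\sigma_A$. Lemma~\ref{lem:fiber} in the appendix shows that such an isomorphism acts fiber by fiber. Theorem~\ref{thm:deterministic}, applied to each fiber, gives the remaining assertions.
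\end{proof}

\section{Metric Geometry and Operators}
\label{sec:metric}

We can now decide when the order determines distance. Every proper cone in dimension one or two has a ray factor, as does every orthant. Examples without one include the Lorentz cones in dimension $d\ge3$, the positive semidefinite matrices of size at least two, and products of these.

\begin{theorem}[Admissibility determines distance]
\label{thm:metric}
Every order automorphism of $\calS$ is bi-Lipschitz for $\bW$ if and only if $K$ has no ray factor. Suppose that $K$ has no ray factor, and let $\Phi:\calS\to\calS'$ be an order isomorphism.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item In Theorem~\ref{thm:random}, $\phi_\omega(x)=M_\omega x+v_\omega$, where $M_\omega$ is an invertible matrix with $M_\omega K=K'$. Moreover $p=p'$.
\item There is $C<\infty$ such that, for all $\lambda\in[0,\infty]$ and all $\mu,\nu\in\calS$,
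\[
C^{-1}\bW_\lambda(\mu,\nu)\le\bW'_\lambda(\Phi\mu,\Phi\nu)\le C\,\bW_\lambda(\mu,\nu).
\]
\item If $\Omega$ contains infinitely many disjoint events of positive probability, then $q=q'$.
\item Suppose that $q=q'$, and let $h$ be the density of $\Prob'$ with respect to $(\tau^{-1})_\#\Prob$. Then $v\in L^q(\Prob';\R^d)$, and the matrices $h^{1/q}M$ and their inverses are essentially bounded. Conversely, any nonsingular isomorphism $\tau$ and Borel $M,v$ with these properties and with $M_\omega K=K'$ define an order isomorphism.
\end{enumerate}
\end{theorem}

Dilations are order automorphisms, so (b) cannot hold with $C=1$ in general. The hypothesis of (c) is also necessary: if it fails, $\Omega$ consists of finitely many atoms and the ordered set $\calS$ does not depend on $q$. Part (d) describes the full automorphism group.

\begin{proof}
Suppose first that $K=\R_+e+K_0$, with $K_0$ in a hyperplane $H$ not containing $e$. Let $g(t)=\sqrt t$ on $[0,1]$ and $g(t)=t$ elsewhere. The map $te+w\mapsto g(t)e+w$, $w\in H$, is an order automorphism of $\R^d$ with bounded displacement. Its push-forward is an order automorphism of $\calS$ that is not Lipschitz on constant Dirac masses.

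Now suppose that $K$ has no ray factor, so that $d\ge3$. Theorem~\ref{thm:random} and \ref{k:affine} give the affine form in (a). Push-forward by an affine bijection maps $\calP_p(\R^d)$ onto itself, so $p=p'$.

Identify the sample spaces through $\tau$. The map $X\mapsto\delta_X$ embeds $L^q(\Prob;\R^d)$ isometrically in $\calS$, and $\Phi$ maps random Dirac masses onto random Dirac masses. In particular $v\in L^{q'}(\Prob';\R^d)$. By Theorem~\ref{thm:topology}, multiplication by $M$ is a linear homeomorphism
\[
\mathsf M:L^q(\Prob;\R^d)\longrightarrow L^{q'}(\Prob';\R^d).
\]
Put $C=d\max(\|\mathsf M\|,\|\mathsf M^{-1}\|)$. The operator norm of a matrix is at most the sum of the norms of its columns. Applying $\mathsf M$ and $\mathsf M^{-1}$ to $f$ times each coordinate vector therefore gives
\begin{equation}
\label{eq:multiplier}
\big\|\,\|M\|f\big\|_{L^{q'}(\Prob')}\le C\|f\|_{L^q(\Prob)},
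\qquad
\big\|\,\|M^{-1}\|f\big\|_{L^q(\Prob)}\le C\|f\|_{L^{q'}(\Prob')}
\end{equation}
for every measurable $f$ with values in $[0,\infty]$.

Since $M_\omega K=K'$, we have $\dist(M_\omega w,K')\le\|M_\omega\|\dist(w,K)$ for all $w$. Pushing couplings forward gives
\begin{equation}
\label{eq:pointwise}
W'_{p,\lambda}\big((\Phi\mu)_\omega,(\Phi\nu)_\omega\big)\le\|M_\omega\|\,W_{p,\lambda}(\mu_\omega,\nu_\omega)
\end{equation}
for every $\lambda\in[0,\infty]$. Together with \eqref{eq:multiplier}, this proves the upper bound in (b). The lower bound is the same estimate for $\Phi^{-1}$.

For (c), choose unit vectors $X_1,X_2,\dots$ of $L^q(\Prob;\R^d)$ with disjoint supports. Their images under $\mathsf M$ have disjoint supports and norms in $[C^{-1},C]$. Comparing the norms of $X_1+\dots+X_n$ and its image gives $C^{-2}\le n^{1/q-1/q'}\le C^2$ for all $n$. Hence $q=q'$.

For (d), testing with indicators shows that when $q=q'$, \eqref{eq:multiplier} is equivalent to the almost-sure bounds $\|h^{1/q}M\|\le C$ and $\|(h^{1/q}M)^{-1}\|\le C$. Conversely, \eqref{eq:multiplier} and $v\in L^q(\Prob';\R^d)$ show that the fiberwise push-forward maps $\calS$ into $\calS'$ and that its inverse maps $\calS'$ into $\calS$. Both maps preserve order.
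\end{proof}

Luo and Yang evaluate admissibility by the order risk $\calR_\lambda(\mu,\nu)=\rho\big(W_{p,\lambda}(\mu_\omega,\nu_\omega)^p\big)^{1/p}$, where $\lambda<\infty$ and $\rho$ is a conditional risk functional. We need only that $\rho$ is monotone and positively homogeneous.

\begin{corollary}[Invariance of rates and risks]
\label{cor:operators}
Let $K$ have no ray factor, and let $\Phi$ and $C$ be as in the proof of Theorem~\ref{thm:metric}.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $T:\calS\to\calS$ is a contraction with constant $r$, then $(\Phi T\Phi^{-1})^n$ has Lipschitz constant at most $C^2r^n$.
\item If $\calS'=\calS$ and $\tau$ is the identity, then $C^{-1}\calR_\lambda(\mu,\nu)\le\calR_\lambda(\Phi\mu,\Phi\nu)\le C\,\calR_\lambda(\mu,\nu)$ almost surely, for every $\rho$ and $\lambda$.
\end{enumerate}
\end{corollary}

In particular, for these cones the exponential rate at which an iteration converges is a property of the order alone.

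\begin{proof}
Part (a) follows from $(\Phi T\Phi^{-1})^n=\Phi T^n\Phi^{-1}$. In (b) we have $h=1$, so $\|M\|$ and $\|M^{-1}\|$ are at most $C$ almost surely. Apply $\rho$ to the $p$th power of \eqref{eq:pointwise} and of its analogue for $\Phi^{-1}$.
\end{proof}

\section{Consequences for Learning, Dependence, and Causality}
\label{sec:consequences}

This section applies the classification to nonrandom laws and shows that its hypotheses are needed.

\paragraph{Identifiability from comparisons.}
Suppose that two representations of the same objects are bijections onto $\calP_p(\R^d)$ and agree on every comparison. If $d\ge2$, Theorem~\ref{thm:deterministic} shows that they differ by a single change of variables applied to samples. They therefore agree on mixtures, total variation, and relative entropy. If the cone has no ray factor, the change of variables is affine. The guiding example shows that for scalar outcomes they need not agree even on mixtures.

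\paragraph{Dependence.}
For $K=\R^d_+$, the order automorphisms of $\R^d$ permute the coordinates and apply an increasing bijection to each one \cite{artstein-slomka}. Hence for $d\ge2$, every automorphism of first-order stochastic dominance preserves the copula of each law with continuous marginals, up to one fixed permutation of coordinates. The probability weighting of rank-dependent utility has no counterpart among these symmetries.

\paragraph{Causality for nonlocal events.}
For the Lorentz cone, the stochastic order is the causal precedence of probability measures studied by Eckstein and Miller \cite{eckstein}. Corollary~\ref{cor:all} and \ref{k:affine} give the following extension of the Alexandrov--Zeeman theorem. On Minkowski space of dimension at least three, a bijection of the probability measures that preserves causal precedence in both directions is the push-forward by an orthochronous Lorentz transformation, composed with a dilation and a translation.

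\paragraph{Necessity of the hypotheses.}
Surjectivity cannot be dropped. The map $\mu\mapsto\frac12(\mu+\delta_0)$ preserves order in both directions but is not a push-forward. Neither can the interior of the cone be empty. For $K=\R_+\times\{0\}$, comparable laws have the same second marginal. Translate by $(1,0)$ those laws whose second marginal is standard Gaussian, and fix all others. This gives a discontinuous order automorphism that fixes every Dirac mass.

\section{Conclusion}
\label{sec:conclusion}

We asked how much of a random ordered transport space is encoded by admissibility. For proper cones the answer has three cases. On the line, the order determines the topology, the points, and the events, but probabilities can be distorted. In dimension at least two, it determines the probabilities within each law as well. If the cone has no ray factor, it also determines the metric and all ordered transport costs up to bi-Lipschitz equivalence.

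The results concern finite-dimensional cone orders. They cannot extend to all closed ordered Polish spaces, since the equality order is preserved by every bijection. We have not treated curved spacetimes or infinite-dimensional cones. For the former, short null geodesics are natural replacements for extreme segments. For cones without extreme rays, Dirac masses would have to be recognized in a different way.

\appendix

\section{Proof Details for the Random Lift}
\label{app:random}

\begin{lemma}[Local isomorphisms act on fibers]
\label{lem:fiber}
Suppose that $\Omega'=\Omega$, that $\Prob$ and $\Prob'$ have the same null sets, and that the order isomorphism $\Phi:\calS\to\calS'$ commutes with every $\sigma_A$. Then there is a jointly Borel family of order isomorphisms $\Phi_\omega:\calP\to\calP'$ with $(\Phi\mu)_\omega=\Phi_\omega(\mu_\omega)$ almost surely for each $\mu\in\calS$.
\end{lemma}

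\begin{proof}
The relation $\mu\preceq\nu$ holds almost surely on $A$ exactly when $\sigma_A(\mu,\nu)\preceq\nu$. Therefore
\begin{equation}
\label{eq:local}
\mu\preceq\nu\text{ a.s. on }A\quad\Longleftrightarrow\quad\Phi\mu\preceq\Phi\nu\text{ a.s. on }A.
\end{equation}
The space $\calS$ is separable because $\Omega$ is standard. Choose Borel versions of a dense sequence $(\mu^n)$ and of the images $\nu^n=\Phi\mu^n$. Let $G_\omega\subset\calP\times\calP'$ be the closure of $\{(\mu^n_\omega,\nu^n_\omega):n\ge1\}$. The set $G=\{(\omega,a,b):(a,b)\in G_\omega\}$ is Borel, being the zero set of
\[
\inf_n\big(W_p(a,\mu^n_\omega)+W_{p'}(b,\nu^n_\omega)\big).
\]
We show that $G_\omega$ is almost surely the graph of an order isomorphism.

\emph{Claim 1. For each $\mu\in\calS$, $(\mu_\omega,(\Phi\mu)_\omega)\in G_\omega$ almost surely.}
Choose $\mu^{n_k}\to\mu$. Then $\nu^{n_k}\to\Phi\mu$ by Theorem~\ref{thm:topology}, and both sequences converge almost surely along a subsequence.

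\emph{Claim 2. Let $\mu\in\calS$, and let $\nu:A\to\calP'$ be Borel with $(\mu_\omega,\nu_\omega)\in G_\omega$ on the event $A$. Then $\Phi\mu=\nu$ almost surely on $A$.}
For $\omega\in A$, let $N_k(\omega)$ be the least $n$ such that
\[
W_p(\mu_\omega,\mu^n_\omega)+W_{p'}(\nu_\omega,\nu^n_\omega)<1/k.
\]
Choose an event $A_k\subset A$ on which $N_k$ is bounded and with $\Prob'(A\setminus A_k)<1/k$. Let $\tilde\mu^k$ equal $\mu^{N_k}$ on $A_k$ and $\mu$ elsewhere. It is obtained by finitely many splices, so $\Phi\tilde\mu^k=\nu^{N_k}$ almost surely on $A_k$. Thus $\Phi\tilde\mu^k\to\nu$ in probability on $A$. On the other hand, $\bW(\tilde\mu^k,\mu)\le1/k$, so $\Phi\tilde\mu^k\to\Phi\mu$. This proves the claim.

Consider the Borel set of tuples $(\omega,a,b,\tilde a,\tilde b)$ such that $(a,b),(\tilde a,\tilde b)\in G_\omega$ and exactly one of $a\preceq\tilde a$ and $b\preceq\tilde b$ holds. If its projection is not null, \ref{k:select} gives a Borel selection on an event $A$ of positive probability. Shrink $A$ so that the same alternative holds throughout and the $p$th moments of $a,\tilde a$ are bounded. Extend $a,\tilde a$ by $\delta_0$ to elements of $\calS$. By Claim~2, their images equal $b,\tilde b$ almost surely on $A$, contradicting \eqref{eq:local}.

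After discarding a null set, antisymmetry now shows that each $G_\omega$ is the graph of an order isomorphism $\Phi_\omega$ from a subset $D_\omega\subset\calP$ onto a subset $D'_\omega\subset\calP'$. The set $\{(\omega,a):a\in D_\omega\}$ is an injective Borel image of $G$, so it is Borel. If $D_\omega\ne\calP$ with positive probability, select $a_\omega\notin D_\omega$ with bounded moments on an event of positive probability and extend by $\delta_0$. This contradicts Claim~1. Since $\Phi$ is onto, the same argument gives $D'_\omega=\calP'$ almost surely.

Discard these null sets as well. The map $(\omega,a)\mapsto\Phi_\omega(a)$ has Borel graph, so it is Borel, and it represents $\Phi$ by Claim~1. On the discarded set, let $\Phi_\omega$ be any one fixed member of the family.
\end{proof}

\end{document}
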